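\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sN}{\mathsf{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\mvg}{\mathrm{mvg}}

\begin{document}

\title{The Exact Price of Matrix-Variate Gaussian Noise\\ Under Unitarily Invariant Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Matrix-Variate Gaussian (MVG) mechanism protects a matrix-valued query with noise specified by one row-wise and one column-wise covariance. We determine how much accuracy this structure can cost when it is compared with \emph{all} mechanisms satisfying concentrated differential privacy. We treat cross-covariance queries over arbitrary bounded domains and covariance queries over arbitrary bounded convex domains, on datasets whose size is at least proportional to the number of entries. For every unitarily invariant norm, the worst-case ratio between the error of the best MVG mechanism and the optimal error is $\Theta(\sqrt{\log 2\Lambda})$. Here $\Lambda$ measures how much the norm can grow when the singular values are spread out at fixed Frobenius norm. Thus MVG noise is optimal up to a universal constant, on every domain, for the spectral norm and for all Schatten $p$-norms with $p\ge2$, and we give a formula for the optimal error in these cases. For the nuclear norm on $r\times r$ matrices the price is $\Theta(\sqrt{\log r})$. The proof extracts a precision allocation from an arbitrary private mechanism and converts it into directional noise.
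\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} is most often achieved by adding Gaussian noise, and the accuracy then depends on how well the noise covariance fits the query. When the answer is an $m\times n$ matrix, such as a covariance matrix or a two-way table, a general noise covariance has about $m^2n^2$ parameters. The natural measures of error, such as the spectral and nuclear norms, are also not entrywise.

Chanyaswad, Dytso, Poor and Mittal \cite{MVG} proposed a much smaller design space. Their \emph{Matrix-Variate Gaussian (MVG) mechanism} uses a Kronecker product of two covariances. Their key idea is \emph{directional noise}: privacy supplies a \emph{precision budget}, which the designer divides among row directions and column directions. They give sufficient conditions for privacy and rules for the allocation. They do not ask how the best design compares with the best private mechanism.

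This question joins two others. Nikolov and Tang \cite{NT} ask whether Gaussian noise is optimal for a given domain and measure of error, and treat entrywise $\ell_p$ error with $p\ge2$. McKenna et al.\ \cite{HDMM} ask whether a product query is best answered by a Kronecker strategy, and treat squared error. In this work we settle the combined question for every unitarily invariant norm, in the large-dataset regime.

Our contributions are the following.
\begin{itemize}
\item We attach to each unitarily invariant norm a \emph{spreading constant} $\Lambda\in[1,\min\{m,n\}]$. We prove that on every domain the best MVG mechanism is within $O(\sqrt{\log2\Lambda})$ of every private mechanism, including biased and data-dependent ones.
\item We prove that this factor is attained, for each norm separately. Hence MVG noise is optimal up to a constant for a family of norms if and only if their spreading constants are bounded.
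\item For Schatten norms with $p\ge2$, we determine the optimal error on every domain. A mechanism attaining it is found from convex programs over $m\times m$ and $n\times n$ matrices.
\end{itemize}

\section{Prior Works}

\subsection{Optimality of Gaussian Noise}

For squared error and large datasets, Gaussian noise with a well-chosen covariance is optimal up to polylogarithmic factors \cite{NTZ}, and in fact up to factors depending only on the privacy parameters \cite{ENU}. Extensions to $\ell_p$ error with $p\ge2$ appear in \cite{NT,LUZ}. The arguments of \cite{ENU,NT,LUZ} bound the covariance of the error from below. This does not suffice for the nuclear norm, since a random rank-one matrix can have the same covariance as a full Gaussian matrix. For general norms, Dadush et al.\ \cite{DNTT} relate the corresponding Gaussian quantity to discrepancy, up to polylogarithmic factors. These general results allow an unrestricted covariance.

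\subsection{Kronecker-Structured Noise}

Kronecker strategies underlie the high-dimensional matrix mechanism \cite{HDMM}. Recent structured mechanisms \cite{LNT,He} come with guarantees for objectives built from entrywise variances. Two special cases of our upper bound should be regarded as known. For cross-covariance queries, the Frobenius case follows for large datasets from \cite{ENU} and the multiplicativity of factorization norms. The spectral case can be deduced from \cite{ENU} and Chevet's inequality \cite{Chevet}.

\subsection{Covariance Release}

Private covariance release has mostly been analyzed for records in the Euclidean ball \cite{DTTZ,DLY}. On that domain, d'Orsi, Novikov and McKelvie \cite{DNM} recently found the optimal error in all Schatten norms under pure privacy. The ball has no preferred direction, so the allocation problem studied here does not arise there.

\subsection{Techniques}

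Our lower bound correlates the error with a function of the data, as fingerprinting arguments do \cite{BUV}. The function we use is the innovation process of filtering theory \cite{Kailath}, which is also the Brownian motion behind Eldan's stochastic localization \cite{Eldan}. The passage from one-dimensional variance bounds to a matrix inequality follows \cite{ENU}. In Section~\ref{sec:sharp}, we equalize contributions to a norm in the manner of Lozanovskii's factorization \cite{Loz}.

\section{Background}

Throughout, $m\le n$ and $r=m$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants. We write $|x|$ for the Euclidean norm, $\circ$ for the entrywise product, and $G$ for an $m\times n$ matrix of independent standard Gaussians.

\subsection{Matrix-Valued Query}

Let $K_1\subset\R^m$ and $K_2\subset\R^n$ be compact sets that span their spaces. We consider two kinds of query.
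\begin{itemize}
\item In the \emph{bilinear query}, a record is a pair $(x,y)\in K_1\times K_2$, and $f(D)=\sum_{(x,y)\in D}xy^T$.
\item In the \emph{positive semi-definite (PSD) query}, $K_1=K_2$ is convex, a record is a point $x\in K_1$, and $f(D)=\sum_{x\in D}xx^T$.
\end{itemize}
Let $K$ be the set of possible contributions of one record, and let $V$ be its span. Thus $V$ consists of all matrices in the first case and of the symmetric matrices in the second. A dataset has at most $N$ records. Neighboring datasets differ by adding or removing one record.

\subsection{Concentrated Differential Privacy}

\begin{defn}
A mechanism is \emph{$\rho$-zCDP} \cite{BS} if, for every $\lambda>1$, its output laws on neighboring datasets have R\'enyi divergence of order $\lambda$ at most $\rho\lambda$. It is \emph{$\eta$-stable} if these laws are within total variation distance $\eta$.
\end{defn}

By Pinsker's inequality, $\rho$-zCDP implies $\sqrt{\rho/2}$-stability. Likewise, $(\epsilon,\delta)$-differential privacy implies $(\epsilon+\delta)$-stability.

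\subsection{The MVG Mechanism and Its Precision Budget}

For a compact spanning subset $S$ of a Euclidean space, the \emph{precision budget} is the compact convex set
\[
\cP(S)=\{P\succeq0:\ \langle x,Px\rangle\le1\text{ for all }x\in S\}.
\]
The MVG mechanism outputs $f(D)+\Sigma^{1/2}G\Psi^{1/2}/\sqrt{2\rho}$. For the PSD query we take $\Psi=\Sigma$, the equi-modal design of \cite{MVG}. The mechanism is $\rho$-zCDP exactly when $\|\Sigma^{-1/2}\Delta\Psi^{-1/2}\|_F\le1$ for all $\Delta\in K$ \cite{BS}. For $\Delta=xy^T$, the square of this quantity is $(x^T\Sigma^{-1}x)(y^T\Psi^{-1}y)$. A scalar can be moved between $\Sigma$ and $\Psi$, so the private designs are those with
\begin{equation}
\Sigma^{-1}\in\cP(K_1),\qquad\Psi^{-1}\in\cP(K_2).\label{eq:feasible}
\end{equation}

\subsection{Relevant Matrix Theorems}

Fix a unitarily invariant norm $\|\cdot\|$ on $\R^{m\times n}$, with dual norm $\|\cdot\|_*$ \cite{Bhatia}. For a vector $x$ of length at most $r$, we write $\|x\|$ for the norm of a matrix with singular values $|x_i|$. This is a norm on $\R^r$ that is invariant under permutations and sign changes. For $v\in\R^{m\times n}$, put
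\[
\sN(v)=(\E\|v\circ G\|^2)^{1/2}.
\]
This norm is invariant under sign changes of the entries, so it is monotone in each $|v_{ij}|$.

\begin{defn}
A nonnegative matrix $\sigma$ is \emph{admissible} if $\sigma_{ij}^2\le1/\max\{i,j\}$ and the squared entries in every row and every column sum to at most $2$.
\end{defn}

\begin{lem}\label{lem:adm}
Let $\sigma$ be admissible, let $x,\omega\in\R^r$, and let $Z$ be any random matrix defined jointly with $G$. Then
\begin{align}
\sN\big((x_i\sigma_{ij})_{ij}\big)&\lesssim\|x\|,\label{eq:up}\\
\sum_{i,j}\omega_i\sigma_{ij}\E[Z_{ij}G_{ij}]&\lesssim\|\omega\|_*\,(\E\|Z\|^2)^{1/2}.\label{eq:low}
\end{align}
The same holds with $x_j,\omega_j$ in place of $x_i,\omega_i$, where the vectors are padded with zeros.
\end{lem}

\begin{proof}
Lata{\l}a, van Handel and Youssef \cite[Theorem 1.1]{LvHY} show that a symmetric matrix with independent centered Gaussian entries of standard deviations $b_{ij}$ has expected spectral norm $\lesssim\max_i(\sum_jb_{ij}^2)^{1/2}+\max_l b_l^*\sqrt{\log l}$. Here $b_l^*$ is the $l$-th largest of the row maxima $\max_jb_{ij}$. For the symmetric dilation of $\sigma\circ G$ we have $b_l^*\le\sqrt{2/l}$. Together with Gaussian concentration, this gives $\E\|\sigma\circ G\|_{\rm op}^2\lesssim1$.

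Now \eqref{eq:up} follows from $\|\diag(x)X\|\le\|x\|\,\|X\|_{\rm op}$. The left side of \eqref{eq:low} is $\E\langle Z,\diag(\omega)(\sigma\circ G)\rangle$, so \eqref{eq:low} follows from Cauchy--Schwarz and \eqref{eq:up} for the dual norm. For the column versions, multiply on the right.
\end{proof}

\begin{lem}[Batson--Spielman--Srivastava \cite{BSS}]\label{lem:bss}
For finitely many vectors $u_i\in\R^d$ there are weights $s_i\ge0$, at most $4d$ of them nonzero, with $\sum u_iu_i^T\preceq\sum s_iu_iu_i^T\preceq9\sum u_iu_i^T$.
\end{lem}

\section{MVG Mechanism: Optimality Among All Private Mechanisms}

\subsection{Definitions}

Table~\ref{tab:notation} lists the quantities that we compare.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|}
\hline
$\err(\cA)$ & $\sup_D(\E\|\cA(D)-f(D)\|^2)^{1/2}$\\ \hline
$\opt$ & infimum of $\err(\cA)$ over all $\rho$-zCDP mechanisms\\ \hline
$F(\Sigma,\Psi)$ & $(\E\|\Sigma^{1/2}G\Psi^{1/2}\|^2)^{1/2}$\\ \hline
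$F_*$ & minimum of $F$ under \eqref{eq:feasible}, with $\Psi=\Sigma$ for the PSD query\\ \hline
$\mvg$ & $F_*/\sqrt{2\rho}$, the error of the best MVG mechanism\\ \hline
\end{tabular}
\caption{Quantities used in the optimality analysis.}\label{tab:notation}
\end{table}

The minimum $F_*$ is attained, because the budgets are compact and $F\to\infty$ as either precision approaches a singular matrix.

\begin{defn}[Spreading constant]
\[
\Lambda=\sup\left\{\frac{\|X\|}{\|Y\|}:\ Y\neq0,\ \ \|X\|_F\le\|Y\|_F,\ \ \|X\|_{\rm op}\le\frac{\|Y\|_F}{\sqrt{\operatorname{rank}Y}}\right\}.
\]
\end{defn}

Comparing both matrices with a rank-one matrix gives $1\le\Lambda\le r$.

\subsection{The Price of Matrix-Variate Noise}

\begin{thm}\label{thm:main}
Let $0<\rho\le1$ and $N\ge Cmn/\sqrt\rho$, and fix any unitarily invariant norm.
\begin{enumerate}
\item[(a)] For every bilinear query and every PSD query,
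\[
\opt\le\mvg\le C\sqrt{\log2\Lambda}\cdot\opt.
\]
\item[(b)] There is a bilinear query, and when $m=n$ also a PSD query, for which
\[
\mvg\ge c\sqrt{\log2\Lambda}\cdot\opt.
\]
\end{enumerate}
\end{thm}

Part (a) is proved in Sections~\ref{sec:extract} and~\ref{sec:alloc}, and part (b) in Section~\ref{sec:sharp}.

\begin{example}[Schatten norms]\label{ex:schatten}
Let $X,Y$ be as in the definition, with $\|Y\|_F=1$ and $\operatorname{rank}Y=j$. For $p\ge2$ we have $\|X\|_p\le j^{1/p-1/2}\le\|Y\|_p$, so $\Lambda=1$. For $p<2$ we have $\|X\|_p\le r^{1/p-1/2}$ and $\|Y\|_p\ge1$, and both are attained when $j=1$. The price is therefore
\[
\Theta\Big(\sqrt{1+(1/p-1/2)_+\log r}\Big),\qquad1\le p\le\infty.
\]
\end{example}

\begin{example}[Ky Fan norms]
For the sum of the $k$ largest singular values, $\|X\|\le\min\{\sqrt k,k/\sqrt j\}$ and $1\le\|Y\|^2(1+j/k^2)$. Hence $\sqrt k\le\Lambda\le\sqrt{k+1}$, and the price is $\Theta(\sqrt{\log2k})$ in every dimension.
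\end{example}

\section{Directional Noise Inside an Arbitrary Mechanism}\label{sec:extract}

\subsection{Reduction to Two Scalar Budgets}

The allocation rules of \cite{MVG} divide a scalar budget among orthogonal directions. The next lemma shows that, at the optimum, every domain reduces to a weighted version of that situation. Let $E_{ij}$ be the orthogonal projection of $e_ie_j^T$ onto $V$.

\begin{lem}\label{lem:budget}
After orthogonal changes of coordinates in $\R^m$ and $\R^n$ (the same one for the PSD query), there are positive non-increasing vectors $\alpha\in\R^m$ and $\beta\in\R^n$ with the following properties.
\begin{enumerate}
\item[(i)] We have $\sN(ab^T)\ge F_*$ for all positive vectors $a,b$ satisfying
\begin{equation}
\sum_i\alpha_i^2/a_i^2\le1,\qquad\sum_j\beta_j^2/b_j^2\le1.\label{eq:scalar}
\end{equation}
\item[(ii)] We have $\sum_{i,j}\alpha_i^2\beta_j^2\langle E_{ij},PE_{ij}\rangle\le10$ for every operator $P\in\cP(K)$ on $V$.
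\end{enumerate}
\end{lem}

\begin{proof}
Choose coordinates in which a minimizer is $\Sigma=\diag(\bar a)^2$, $\Psi=\diag(\bar b)^2$. Regard $F$ as a smooth function of the two precisions. Let $M_1$ and $M_2$ be $-2$ times the two partial gradients of $\log F$ at the minimizer. Since $F$ is homogeneous of degree $-1/2$ in each precision, $\tr(M_1\Sigma^{-1})=\tr(M_2\Psi^{-1})=1$. First-order optimality then gives
\begin{equation}
\tr(M_lP)\le1\quad\text{for all }P\in\cP(K_l),\qquad l=1,2.\label{eq:foc}
\end{equation}
For the PSD query, $F$ is symmetric in its two arguments, so $M_1=M_2$ and \eqref{eq:foc} again holds. Conjugating either precision by a diagonal sign matrix preserves $F$ and fixes the minimizer. Hence $M_1$ and $M_2$ are diagonal.

Let $\pi_{ij}=\partial\log\sN/\partial\log v_{ij}$ at $v=\bar a\bar b^T$. These numbers are nonnegative and sum to one. By the chain rule, $M_1=\diag(\alpha)^2$ and $M_2=\diag(\beta)^2$, where
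\[
\alpha_i^2=\bar a_i^2\sum_j\pi_{ij},\qquad\beta_j^2=\bar b_j^2\sum_i\pi_{ij}.
\]

\emph{Property (i).} By convexity of $\sN$ and then Jensen's inequality,
\[
\frac{\sN(ab^T)}{F_*}\ge\sum_{i,j}\pi_{ij}\frac{a_ib_j}{\bar a_i\bar b_j}\ge\Big(\sum_{i,j}\pi_{ij}\frac{\bar a_i}{a_i}\cdot\frac{\bar b_j}{b_j}\Big)^{-1}.
\]
The last sum is at most $1$ by Cauchy--Schwarz and \eqref{eq:scalar}.

\emph{Property (ii).} Extend $P$ by zero on $V^\perp$ and put $q(x,y)=\langle xy^T,Pxy^T\rangle$. Then $q\le9$ on $K_1\times K_2$. This is immediate for the bilinear query. For the PSD query, the projection of $xy^T$ onto $V$ is $2uu^T-\frac12xx^T-\frac12yy^T$ with $u=(x+y)/2\in K_1$, and the triangle inequality applies.

Thus $q(\cdot,y)/9\in\cP(K_1)$ for each $y\in K_2$, and \eqref{eq:foc} gives $\sum_i\alpha_i^2q(e_i,y)\le9$. Applying \eqref{eq:foc} to this quadratic form in $y$ gives $\sum_{i,j}\alpha_i^2\beta_j^2q(e_i,e_j)\le9$.

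Finally, add a small constant to all $\alpha_i$ and $\beta_j$, and sort the coordinates. This preserves (i). Since $\cP(K)$ is compact, it raises the bound $9$ to at most $10$.
\end{proof}

\subsection{A Gaussian Fingerprint}

We now construct an exactly Gaussian vector that is independent of the output of a mechanism and strongly correlated with the true answer.

\begin{lem}\label{lem:finger}
Let $S\subset K$ be a finite set spanning $V$. Let $\cA$ be $\eta$-stable, with $0<\eta\le3/4$ and $N\ge|S|\lceil20/\eta\rceil$. Then there are a positive definite $P\in\cP(S)$, a random dataset $D$, and a standard Gaussian vector $W\in V$ independent of $\cA(D)$, such that
\[
\E[f(D)W^T]=\frac{1}{2500\,\eta}\,P^{-1/2}.
\]
Here elements of $V$ are regarded as column vectors.
\end{lem}

\begin{proof}
Let $\ell=\lceil20/\eta\rceil$. For each $x\in S$, let $D$ contain $\nu_x$ copies of a record with contribution $x$, where the $\nu_x$ are independent and uniform on $\{0,\dots,\ell-1\}$. Put $Y=\cA(D)$ and $\theta=\eta f(D)/10$. Let $B_t$ be an independent Brownian motion in $V$. For $P\in\cP(S)$ and $0\le t\le1$, define
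\[
U_t=tP^{1/2}\theta+B_t,\qquad\hat\theta_t=\E[\theta\mid Y,(U_s)_{s\le t}],\qquad H(P)=\int_0^1\E[(\theta-\hat\theta_t)(\theta-\hat\theta_t)^T]\,dt.
\]

\emph{The first step: shifting by one record.} Fix $x\in S$ and let $h=\eta x/10$. Generate $Y^+$ and $U^+$ as above from the dataset with one more copy of $x$. The triples $(\theta,Y,U)$ and $(\theta+h,Y^+,U^+)$ come from the same experiment, run with priors at total variation distance $1/\ell\le\eta/20$.

Given $D$, the laws of $Y$ and $Y^+$ are within $\eta$. By Pinsker's inequality, the laws of the paths $U$ and $U^+$ are within $|P^{1/2}h|/2\le\eta/20$. Hence $(\theta,Y,U)$ and $(\theta+h,Y,U)$ are within $\tau=1.1\eta<0.9$.

\emph{The second step: a variance bound.} Fix $u\in V$ and $t\le1$. Put $\xi=\langle u,\theta-\hat\theta_t\rangle$ and $\kappa=|\langle u,h\rangle|$. By the first step, the laws of $\xi$ and $\xi+\langle u,h\rangle$ are within $\tau$. Comparing distribution functions, $\xi$ falls in any half-open interval of length $\kappa$ with probability at most $\tau$.

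Let $j=\lfloor0.9/\tau\rfloor\ge0.45/\tau$. Then $|\xi|\ge j\kappa/2$ with probability at least $0.1$. Therefore
\[
\E\xi^2\ge\frac{\kappa^2}{200\tau^2}\ge c_0\langle u,x\rangle^2,\qquad c_0=\frac1{25000}.
\]
It follows that $H(P)\succeq c_0xx^T$ for every $x\in S$. Since $S$ spans $V$, the operator $H(P)$ is invertible and $c_0H(P)^{-1}\in\cP(S)$.

\emph{The third step: a fixed point.} The vector $\theta$ takes finitely many values $\vartheta$. Their posterior weights at time $t$ are proportional to
\[
\Pr[\theta=\vartheta\mid Y]\,\exp\big(\langle P^{1/2}\vartheta,U_t\rangle-t\langle\vartheta,P\vartheta\rangle/2\big).
\]
For fixed $(\theta,Y,B)$ these are continuous in $P$, so $H$ is continuous by bounded convergence. Brouwer's theorem gives $P\in\cP(S)$ with $P=c_0H(P)^{-1}$. Fix this $P$.

\emph{The fourth step: the innovation.} The process
\[
W_t=U_t-P^{1/2}\int_0^t\hat\theta_s\,ds=B_t+P^{1/2}\int_0^t(\theta-\hat\theta_s)\,ds
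\]
is a continuous martingale for the filtration generated by $Y$ and $U$, with quadratic variation $tI$. By L\'evy's theorem it is a Brownian motion independent of $Y$. Take $W=W_1$. Since $B$ is independent of $\theta$ and $\E[\hat\theta_s(\theta-\hat\theta_s)^T]=0$,
\[
\E[\theta W^T]=H(P)P^{1/2}=c_0P^{-1/2}.
\]
Multiplying by $10/\eta$ completes the proof.
\end{proof}

\subsection{Row-Wise and Column-Wise Noise Levels}

With $\alpha,\beta$ from Lemma~\ref{lem:budget}, define the non-increasing sequences
\[
A_j=j\alpha_j+\sum_{i>j}\alpha_i\quad(j\le m),\qquad B_i=i\beta_i+\sum_{j>i}\beta_j\quad(i\le n).
\]

\begin{thm}\label{thm:levels}
Let $\cA$ be $\eta$-stable with finite error, where $0<\eta\le3/4$ and $N\ge Cmn/\eta$. Then there are positive vectors $R,R'\in\R^r$ with $\|R\|+\|R'\|\lesssim\eta\err(\cA)$ and
\begin{equation}
\sum_{i\le r}\Big(\frac{\alpha_iB_i}{R_i}\Big)^2\le1,\qquad\sum_{j\le r}\Big(\frac{\beta_jA_j}{R'_j}\Big)^2\le1.\label{eq:levels}
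\end{equation}
\end{thm}

\begin{proof}
\emph{Choice of records.} Regard $V$ as a space of column vectors, and let $M=\frac1{10}\sum\alpha_i^2\beta_j^2E_{ij}E_{ij}^T\succ0$. By Lemma~\ref{lem:budget}(ii), $\tr(PM)\le\max_{x\in K}\langle x,Px\rangle$ for every $P\succeq0$. No hyperplane can therefore separate $M$ from the closed convex set $\operatorname{conv}\{xx^T:x\in K\}-\{Q:Q\succeq0\}$. Hence $M\preceq\sum p_lx_lx_l^T$ for some $x_l\in K$ and some probability vector $p$.

Apply Lemma~\ref{lem:bss} to the vectors $\sqrt{p_l}(x_l,1)$. This gives a set $S\subset K$ of size at most $4(mn+1)$ and weights $q_x\ge0$ with $\sum q_x\le9$ and $M\preceq\sum_{x\in S}q_xxx^T$. In particular, $S$ spans $V$, and $\tr(PM)\le9$ for all $P\in\cP(S)$.

\emph{Entrywise correlations.} Apply Lemma~\ref{lem:finger} to $S$. Add to $W$ an independent standard Gaussian in $V^\perp$ to obtain $G$. Put $Z=f(D)-\cA(D)$, so that $\E\|Z\|^2\le\err(\cA)^2$. Since $G$ is independent of $\cA(D)$,
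\[
v_{ij}:=\E[Z_{ij}G_{ij}]=\frac{\langle E_{ij},P^{-1/2}E_{ij}\rangle}{2500\eta}\gtrsim\frac1\eta\,\langle E_{ij},PE_{ij}\rangle^{-1/2}.
\]
The last step uses Jensen's inequality and $\|E_{ij}\|_F^2\ge1/2$. Consequently
\begin{equation}
\sum_{i,j}\alpha_i^2\beta_j^2/v_{ij}^2\lesssim\eta^2.\label{eq:v}
\end{equation}

\emph{Testing the rows.} Put $\sigma_{ij}^2=\beta_{\max\{i,j\}}/B_i$ for $j>i/2$, and $\sigma_{ij}=0$ otherwise. Since $B_i\ge l\beta_l$ for all $l\ge i$, we have $\sigma_{ij}^2\le1/\max\{i,j\}$. The squares in each row sum to a number in $[1/2,1]$, and column $j$ has fewer than $2j$ nonzero entries. So $\sigma$ is admissible.

Let $\tilde R_i=\sum_j\sigma_{ij}v_{ij}$. Taking the supremum over $\omega$ in \eqref{eq:low} gives $\|\tilde R\|\lesssim\err(\cA)$. Since $\beta_j\ge B_i\sigma_{ij}^2$, H\"older's inequality gives
\[
\sum_j\frac{\beta_j^2}{v_{ij}^2}\ge B_i^2\sum_j\frac{\sigma_{ij}^4}{v_{ij}^2}\ge B_i^2\,\frac{(\sum_j\sigma_{ij}^2)^3}{\tilde R_i^2}\ge\frac{B_i^2}{8\tilde R_i^2}.
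\]
By \eqref{eq:v}, the vector $R=C\eta\tilde R$ satisfies the first inequality in \eqref{eq:levels}. The same argument on the first $r$ columns produces $R'$.
\end{proof}

\section{The Design of a Near-Optimal Precision Allocation}\label{sec:alloc}

Row $i$ would meet its level $R_i$ if the column budget were allocated for the columns $j\ge i$ alone. An MVG design must use one column allocation for all rows. We show that it is enough to serve $O(\log2\Lambda)$ scales of the sequence $B_i$.

\begin{thm}\label{thm:alloc}
If positive vectors $R,R'$ satisfy \eqref{eq:levels}, then there are $a,b$ satisfying \eqref{eq:scalar} with
\[
\sN(ab^T)\lesssim\sqrt{\log2\Lambda}\,\big(\|R\|+\|R'\|\big).
\]
\end{thm}

\begin{proof}
We first design a pair $a',b'$ for the entries with $j\ge i$.

\emph{The column-wise noise.} Let $L=1+\ln2\Lambda$, and put
\[
\bar B_j=\max\{B_j,\ B_1/(2\Lambda)\},\qquad b'_j=\sqrt{L\beta_j\bar B_j}.
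\]
Since $B_j\ge\sum_{l\ge j}\beta_l$, with equality for $j=1$,
\[
\sum_j\Big(\frac{\beta_j}{b'_j}\Big)^2=\frac1L\sum_j\frac{\beta_j}{\bar B_j}\le\frac1L\int_0^{B_1}\frac{ds}{\max\{s,B_1/(2\Lambda)\}}=1.
\]
Let $\sigma$ be the admissible matrix from the previous proof. For $j\ge i$ we have $\bar B_j\le\bar B_i$ and $\beta_j\le\bar B_i\sigma_{ij}^2$. Hence
\begin{equation}
b'_j\le\sqrt L\,\bar B_i\sigma_{ij}\qquad(j\ge i).\label{eq:b}
\end{equation}

\emph{The row-wise noise.} Let $k\le r$ be the largest index with $B_k\ge B_1/(2\Lambda)$. Put
\[
a'_i=R_i/B_i\quad(i\le k),\qquad a'_i=\sqrt{\alpha_iA_k}\quad(i>k).
\]
Each of the two ranges contributes at most $1$ to $\sum(\alpha_i/a'_i)^2$. We claim that
\begin{equation}
\|(a'_i\bar B_i)_{i\le r}\|\le\|R\|+\|R'\|.\label{eq:a}
\end{equation}
The first $k$ entries are those of $R$, so we may assume $k<r$. Then $\sum_{j>k}\beta_j\le B_{k+1}\le B_1/2$. Let $y=(R'_j)_{j\le k}$. By Cauchy--Schwarz and \eqref{eq:levels},
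\[
|y|\ge\sum_{j\le k}\beta_jA_j\ge A_kB_1/2.
\]
Let $x=(a'_iB_1/2)_{i>k}$. Since $\sum_{i>k}\alpha_i\le A_k$ and $k\alpha_k\le A_k$, we have $|x|\le|y|$ and $\max_ix_i\le|y|/\sqrt k$. The definition of $\Lambda$ gives $\|x\|\le\Lambda\|y\|\le\Lambda\|R'\|$. As $a'_i\bar B_i=x_i/\Lambda$ for $i>k$, this proves \eqref{eq:a}.

By \eqref{eq:b}, \eqref{eq:a} and \eqref{eq:up},
\[
\sN\big((a'_ib'_j\mathbf 1_{j\ge i})_{ij}\big)\lesssim\sqrt L\,\big(\|R\|+\|R'\|\big).
\]

\emph{Both triangles combined.} Exchanging rows and columns gives a pair $a'',b''$ with the same bound on the entries with $i\ge j$. The columns $j>r$ contain no such entries, and for them we set $b''_j=\infty$. Take $a=\sqrt3\min\{a',a''\}$ and $b=\sqrt3\min\{b',b''\}$ entrywise. These satisfy \eqref{eq:scalar}. The bound on $\sN(ab^T)$ follows from monotonicity and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
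Lemma~\ref{lem:budget}(i) and Theorems~\ref{thm:levels} and~\ref{thm:alloc} show that, for $\eta\le3/4$ and $N\ge Cmn/\eta$, every $\eta$-stable mechanism satisfies
\begin{equation}
F_*\lesssim\sqrt{\log2\Lambda}\;\eta\err(\cA).\label{eq:stable}
\end{equation}
Take $\eta=\sqrt{\rho/2}$ and divide by $\sqrt{2\rho}$. The inequality $\opt\le\mvg$ holds by definition.
\end{proof}

\section{Comparative Analysis: Queries That Attain the Price}\label{sec:sharp}

We construct a domain with $T\asymp\log\Lambda$ blocks of coordinates, such that the $T$ diagonal blocks of the answer matter equally. Unstructured noise can give each diagonal block a share of order $1/T$ of the precision. MVG noise must divide both of its budgets, which leaves a share of order $1/T^2$.

\subsection{A Chain of Scales}

\begin{lem}\label{lem:chain}
Let $T\ge1$ be an integer and $Q=100^T$. Suppose that $\Lambda>Q^5$ and that the norm on $\R^r$ is continuously differentiable away from $0$. After multiplying the norm by a scalar, there are positive vectors $x^t,y^t$, $t\le T$, whose concatenation $z=(x^1,y^1,\dots,x^T,y^T)$ has length at most $r$, such that:
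\begin{enumerate}
\item[(i)] $z_j^2\le5/j$, $\ |x^t|\le1$, and $1/2\le|y^t|\le1$;
\item[(ii)] $\|(16^{-t}x^t,16^{-t}y^t)_{t\le T}\|\le2T$;
\item[(iii)] some $\omega=(\omega^t)_{t\le T}\ge0$ with $\|\omega\|_*\le1$ has $16^{-t}\langle\omega^t,x^t\rangle=1$ for every $t$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $r'=\lfloor r/(2T)\rfloor$, which is positive because $r\ge\Lambda$. Take the singular values of a pair $X,Y$ with ratio above $Q^5$ in the definition of $\Lambda$. Keep at most the $r'$ largest of each, and renormalize. This loses a factor of at most $(4T)^{3/2}\le Q$. We obtain non-increasing nonnegative vectors $x\in\R^{r'}$ and $y\in\R^k$, with $k\le r'$, such that
\[
|x|\le|y|=1,\qquad x_1\le1/\sqrt k,\qquad\|x\|\ge Q^4\|y\|.
\]
For real $s\in[1,r']$, let $\varphi(s)=s^{-1/2}(1,\dots,1,s-\lfloor s\rfloor)$, with $\lfloor s\rfloor$ ones. Let $\psi(s)=\|\varphi(s)\|$. We add or delete trailing zeros as needed.

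\emph{Case I: $\psi(j')\ge Q\psi(j)$ for some integers $j\le j'\le r'$.} Scale the norm so that $\psi(j)=1$. For $s$ in the simplex $\Omega=\{j\le s_1\le\dots\le s_T\le j'\}$, put $w=(16^{-t}\varphi(s_t))_{t\le T}$, with each block padded to length $r'$. Let $\omega\ge0$ be the gradient of the norm at $w$, so that $\|\omega\|_*=1$. Put $h_t=\langle\omega^t,w^t\rangle$. The $h_t$ are continuous in $s$ and sum to $\|w\|$.

The gradient of a symmetric norm is ordered in the same way as its argument. Hence the first coordinate $o_t$ of $\omega^t$ is non-increasing in $t$. Also, $h_t$ lies between $1/2$ and $1$ times $16^{-t}o_t\sqrt{s_t}$. Therefore
\begin{equation}
h_{t+1}\le\tfrac18h_t\sqrt{s_{t+1}/s_t}.\label{eq:h}
\end{equation}

By Brouwer's theorem, some $s\in\Omega$ equals the Euclidean projection of $s+\mathbf 1-h(s)$ onto $\Omega$. At this point, $h_t\le1$ whenever $s_t$ alone can be decreased within $\Omega$, and $h_t\ge1$ whenever it can be increased.

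Consider a maximal run of equal values $s_t$. Its first member can be decreased unless it equals $j$, and in that case $h_t\le\|w^t\|<1$. By \eqref{eq:h}, $h$ is non-increasing along the run. Thus all $h_t\le1$, and $\|w\|\le T$. This forces $s_T<j'$, since $16^{-T}Q>T$. So the last member of every run can be increased, and all $h_t=1$.

Now \eqref{eq:h} gives $s_{t+1}\ge64s_t$. Take $x^t=y^t=\varphi(s_t)$. Their entries are at most $s_t^{-1/2}$ and occupy positions at most $5s_t$ in $z$. Properties (i)--(iii) follow.

In the remaining cases, $\psi(j')<Q\psi(j)$ for all integers $j\le j'\le r'$. We first find vectors satisfying (i) and
\begin{equation}
\min_t\|x^t\|\ge\frac{Q}{2T}\max_t\|y^t\|.\label{eq:gap}
\end{equation}

\emph{Case II: $\|x\|\ge Q^2\psi(k)$.} Put $\varepsilon=\|x\|/Q$, so that $\psi(j)\le\varepsilon$ for $k\le j\le r'$. The first $k$ entries of $x$ have norm at most $\varepsilon$. Since $x_i\le i^{-1/2}$, so do the entries in any range $(j,2j]$ with $j\ge k$.

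Starting from $k_0=k$, let $x^t$ be the shortest segment $(k_{t-1},k_t]$ of $x$ with norm at least $\|x\|/(2T)$. Each segment overshoots by at most $\varepsilon$. Since $(T+1)\varepsilon<\|x\|/2$, the triangle inequality shows that $T$ segments exist. Moreover $k_t>2k_{t-1}$. Put $y^t=\varphi(k_t)$. Then $\|y^t\|\le\varepsilon$, which gives \eqref{eq:gap}.

\emph{Case III: $\|x\|<Q^2\psi(k)$.} Then $\psi(k)\ge Q^2\|y\|$, so $\psi(j)\ge Q\|y\|$ for all $j\le k$. From $y_j\sqrt j\,\psi(j)\le\|y\|$ we get $y_j\le1/(Q\sqrt j)$.

Starting from $k_0=1$, cut from $y$ the shortest segments $(k_{t-1},k_t]$ with squared Euclidean norm at least $1/(2T)$. The first entry and each range $(j,2j]$ have squared norm at most $Q^{-2}$. As before, $T$ segments exist and $k_t>2k_{t-1}$. Let $y^t$ be the $t$-th segment scaled to unit length, and put $x^t=\varphi(k_{t-1})$. Then $\|y^t\|\le\sqrt{2T}\|y\|$ and $\|x^t\|\ge Q\|y\|$, which gives \eqref{eq:gap}.

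\emph{Cases II and III completed.} An entry taken from position $j$ of $x$ or $y$, or belonging to a vector $\varphi(j)$, is at most $j^{-1/2}$. Since the $k_t$ at least double, its position in $z$ is at most $3j$. This gives (i).

Scale the norm so that $\max_t\|y^t\|=1$. Choose $c_t>0$ to maximize $\prod c_t$ subject to $\|(16^{-t}c_tx^t)_t\|\le T$. By \eqref{eq:gap}, $c_t\le2T^216^T/Q\le1$, so replacing $x^t$ by $c_tx^t$ preserves (i). The triangle inequality gives (ii). Let $\omega$ be the gradient of the norm at the maximizer. By the Lagrange condition, the numbers $16^{-t}\langle\omega^t,x^t\rangle$ are equal. They sum to $T$, which gives (iii).
\end{proof}

\subsection{The Separation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Adding a small multiple of the Euclidean norm to $\|\cdot\|_*$ makes it strictly convex, and hence makes $\|\cdot\|$ continuously differentiable away from $0$. This changes $\Lambda$ and all errors by a factor of at most $2$, so we assume it has been done. If $\Lambda\le100^5$, the claim follows from $\mvg\ge\opt$. Otherwise, apply Lemma~\ref{lem:chain} with the largest possible $T$, so that $T\asymp\log\Lambda$.

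\emph{The domain.} Let block $t$ consist of the positions of $(x^t,y^t)$ in $z$, and let $t(i)$ be the block of position $i$. Put $\zeta_i=4^{-t(i)}z_i$. Any remaining coordinates of $\R^m$ or $\R^n$ form block $T+1$, with arbitrarily small $\zeta_i>0$. In the respective dimensions, let $K_1$ and $K_2$ be the product of ellipsoids
\[
\Big\{u:\ \sum_{i:\,t(i)=t}u_i^2/\zeta_i^2\le1\ \text{ for every }t\Big\}.
\]
These sets are convex, and they coincide when $m=n$. The two estimates below apply to both kinds of query.

\emph{An unstructured mechanism.} Add the noise $(v\circ G)/\sqrt{2\rho}$, where
\[
v_{ij}=\sqrt{3(T+1)}\;2^{|t(i)-t(j)|/2}\,\zeta_i\zeta_j.
\]
For $u\in K_1$ and $u'\in K_2$,
\[
\sum_{i,j}\Big(\frac{u_iu'_j}{v_{ij}}\Big)^2\le\frac1{3(T+1)}\sum_{t,t'}2^{-|t-t'|}\le1,
\]
so this mechanism is $\rho$-zCDP. The entries involving block $T+1$ contribute arbitrarily little error. Among the others, those with $j\ge i$ are
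\[
v_{ij}=\sqrt{15(T+1)}\cdot16^{-t(i)}z_i\cdot\sigma_{ij},\qquad\sigma_{ij}=8^{-(t(j)-t(i))/2}\,\frac{z_j}{\sqrt5}\,\mathbf 1_{j\ge i}.
\]
The matrix $\sigma$ is admissible by Lemma~\ref{lem:chain}(i). The entries with $j<i$ are handled symmetrically. By \eqref{eq:up} and Lemma~\ref{lem:chain}(ii),
\[
\sqrt{2\rho}\cdot\opt\le\sN(v)\lesssim T^{3/2}.
\]

\emph{An arbitrary MVG design.} Let $\Sigma,\Psi$ satisfy \eqref{eq:feasible}, and let $a,b$ be the diagonals of $\Sigma^{1/2},\Psi^{1/2}$. For $Z=\Sigma^{1/2}G\Psi^{1/2}$ we have $\E[Z_{ij}G_{ij}]=a_ib_j$.

For $t\le T$, let $p_t$ be the maximum of $\zeta_i/a_i$ over block $t$, attained at $i_t$. All points $\sum_t\pm\zeta_{i_t}e_{i_t}$ lie in $K_1$. Averaging their constraints and using $a_i^{-2}\le(\Sigma^{-1})_{ii}$ gives $\sum p_t^2\le1$. Likewise $\sum q_t^2\le1$, where $q_t$ is the maximum of $\zeta_j/b_j$ over block $t$.

Put $\sigma'_{ij}=z_j/\sqrt5$ when $i$ is a position of $x^t$ and $j$ is a position of $y^t$ for the same $t$, and $\sigma'_{ij}=0$ otherwise. This matrix is admissible. Apply \eqref{eq:low}, with $\omega^t$ placed on the positions of $x^t$:
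\[
F(\Sigma,\Psi)\gtrsim\sum_{t\le T}\frac{16^{-t}\langle\omega^t,x^t\rangle\,|y^t|^2}{p_tq_t}\ge\frac14\sum_{t\le T}\frac1{p_tq_t}\ge\frac{T^2}4.
\]
The last step uses $\sum p_tq_t\le1$. Hence $\mvg/\opt\gtrsim\sqrt T$.
\end{proof}

\section{Practical Implementation for Schatten Norms}

Let $2\le p\le\infty$. For $l=1,2$, define
\[
\gamma_p(K_l)^2=\min\{\|\Sigma\|_{p/2}:\ \Sigma\succeq xx^T\text{ for all }x\in K_l\}.
\]
This is a convex program, and its constraint says that $\Sigma^{-1}\in\cP(K_l)$. The following design spends half of each budget on each of two objectives.
\begin{enumerate}
\item Find minimizers $\Sigma_p$ and $\Sigma_2$ for $\gamma_p(K_1)$ and $\gamma_2(K_1)$.
\item Set $\Sigma^{-1}=(\Sigma_p^{-1}+\Sigma_2^{-1})/2$. Construct $\Psi$ from $K_2$ in the same way, with $\Psi=\Sigma$ for the PSD query.
\item Output $f(D)+\Sigma^{1/2}G\Psi^{1/2}/\sqrt{2\rho}$.
\end{enumerate}

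\begin{thm}
Under the assumptions of Theorem~\ref{thm:main}, this mechanism is $\rho$-zCDP. Its Schatten $p$-norm error is within a universal constant of
\[
\opt\asymp\frac{\gamma_p(K_1)\gamma_2(K_2)+\gamma_2(K_1)\gamma_p(K_2)}{\sqrt\rho}.
\]
\end{thm}

\begin{proof}
For any design, let $a,b$ be the eigenvalues of $\Sigma^{1/2},\Psi^{1/2}$ in non-increasing order. The matrices $(b_j\mathbf 1_{j\ge i}/|b|)$ and $(a_i\mathbf 1_{i>j}/|a|)$ are admissible, so \eqref{eq:up} gives
\[
F(\Sigma,\Psi)\lesssim\|a\|_p|b|+|a|\,\|b\|_p.
\]
The reverse inequality follows from $\E\|ZZ^T\|_{p/2}\ge\|\E ZZ^T\|_{p/2}=\|a\|_p^2|b|^2$ and its transpose, where $Z=\Sigma^{1/2}G\Psi^{1/2}$. Thus $F_*$ is at least a constant times the numerator in the statement.

The proposed design satisfies \eqref{eq:feasible} by convexity. It attains the numerator up to a constant, because $\Sigma\preceq2\Sigma_p$ and $\Sigma\preceq2\Sigma_2$, and likewise for $\Psi$. Theorem~\ref{thm:main}(a) and Example~\ref{ex:schatten} complete the proof.
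\end{proof}

\begin{example}
Suppose that feature $i$ ranges over $[-c_i,c_i]$. Then $\gamma_\infty=|c|$ and $\gamma_2=\sum c_i$. The optimal spectral error for the PSD query is therefore $\Theta(|c|\sum c_i/\sqrt\rho)$. Identically distributed noise has error $\Theta(\sqrt m\,|c|^2/\sqrt\rho)$, which is larger by a factor of up to $\sqrt m$.
\end{example}

\section{Discussion and Future Works}

\subsection{Approximate Differential Privacy}

Inequality \eqref{eq:stable} uses only stability. For $0<\delta\le\epsilon\le1/3$ and $N\ge Cmn/\epsilon$, every $(\epsilon,\delta)$-private mechanism therefore has error $\gtrsim F_*/(\epsilon\sqrt{\log2\Lambda})$. The MVG mechanism achieves $O(F_*\sqrt{\log(1/\delta)}/\epsilon)$. The extra factor is already present for $m=n=1$, where Laplace noise avoids it.

\subsection{Role of the Assumptions}

Convexity cannot be dropped for the PSD query. If $K_1=\{e_1,\dots,e_m\}$, then noise on the diagonal alone has spectral error $O(\sqrt{\log(2m)/\rho})$, whereas $F_*\gtrsim\sqrt m$.

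Some lower bound on $N$ is also necessary, since on very small datasets it is better to output zero. We have not determined the smallest valid threshold for each domain. It remains open whether MVG noise followed by post-processing is nearly optimal below the threshold.

\section{Conclusion}

We have determined the price of matrix-variate Gaussian noise for covariance and cross-covariance queries on large datasets. For each unitarily invariant norm, it is $\Theta(\sqrt{\log2\Lambda})$ in the worst case over domains. Dividing a precision budget among row and column directions is therefore optimal up to a constant whenever spreading the spectrum increases the norm by at most a constant. In every other case it loses at most $O(\sqrt{\log r})$.

\end{document}
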